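# A Short Proof of Dimension-independent Transformer Approximation on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

J. Shi and Labate showed that single-head ReLU transformers approximate Hölder functions on a submanifold of $\mathbb R^D$ with a rate and a constant that do not involve $D$. We give a short, self-contained proof. The approximant is a three-line formula in the sorted values of the target on a net, and two attention layers followed by one ReLU neuron evaluate it exactly. No random projection, extension theorem, partition of unity or multiplication scheme is needed. The argument also improves the constant and corrects the exponent of the diameter in the original statement.

**Keywords:** Approximation theory; covering numbers; Hölder continuity; ReLU attention; transformer networks.

## 1. Introduction

When data in $\mathbb R^D$ lie on a manifold $\mathcal M$ of dimension $d\ll D$, the cost of approximating a function of the data should be governed by $d$. J. Shi and Labate [1, Theorem 1] proved this for single-head ReLU transformers with five-dimensional tokens. They compress $\mathcal M$ by a Johnson–Lindenstrauss map, extend the target to a cube, and approximate it by a tensor-product partition of unity. Their network then evaluates the result one multiplication at a time.

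*Can such a transformer work directly with samples of the target on the manifold?*

We show that it can. If $f$ is $\beta$-Hölder with constant $M$, then for every $N\in\mathbb N$ there is a two-block transformer $T$ with $d_eN$ tokens such that

$$\max_{\mathbf x\in\mathcal M}|T(\mathbf x)-f(\mathbf x)|\le M\,\big(8\operatorname{diam}(\mathcal M)\big)^\beta N^{-\beta/d_e},$$

where $d_e$ is the effective dimension of [1].

### 1.1. Why the ambient dimension disappears

The number of points in a net of $\mathcal M$ is controlled by its dimension, volume and reach. To decide which of two net points is closer to $\mathbf x$, we need only $\|\mathbf x-\mathbf z_i\|^2-\|\mathbf x-\mathbf z_j\|^2$, which is an affine function of $\mathbf x$. One token per net point, carrying one affine function of the input, therefore holds enough information, whatever the value of $D$.

### 1.2. Literature review

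The proof in [1] is the only one we know for this theorem. It follows the strategy used for fully-connected networks in [2] and rests on a variant of the manifold embedding theorem of Eftekhari and Wakin [3]. Havrilla and Liao [4] treat multi-head ReLU attention through charts and a partition of unity, with a depth independent of the accuracy.

The closest construction to ours is that of Z. Shi and Liao [5]. They sample the target on a net, exploit the cancellation of $\|\mathbf x\|^2$, and obtain the intrinsic rate with two blocks. Their network uses softmax attention, tokens of dimension $D+4$ and more heads than tokens, so it does not give the theorem of [1].

Other ingredients also have precedents. Wu and Xiu [6] compare sample points in pairs to build a piecewise constant approximant on Voronoi cells. Safran, Reichman and Valiant [7] use sums of rectified differences to suppress the non-maximal entries of a list. Our covering estimate is of a standard kind [8], and we prove it by the usual fixed point argument for maps close to the identity.

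### 1.3. Replacing the softmax normalization

Softmax weights sum to one, so in [5] attention directly returns an average of sample values. ReLU attention has no such normalization. We observe that any number *between* two nearby sample values is as good as an average. To produce one, we sort the sample values and add up their consecutive gaps, as in the classical layer-cake formula. Attention switches off the gaps that lie too high.

### 1.4. Our contributions

- *An explicit two-block approximant.* Lemma 1 turns any net of any set into a transformer. Its error analysis is one telescoping sum, and ties between nearest neighbors need no separate treatment.
- *A proof from elementary facts.* Beyond basic calculus on manifolds, we use only Brouwer's fixed point theorem and the fact that the reach bounds the curvature.
- *A stronger conclusion.* Two blocks replace $(d_e+1)N+1$, and the factor $2^{d_e}$ leaves the constant.

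Section 2 fixes the network class. Section 3 states the theorem and compares it with [1], and Section 3.1 contains the whole proof.

## 2. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_k$ for the standard basis vectors, and $\varrho(t)=\max\{0,t\}$. Points $\mathbf z_1,\dots,\mathbf z_l$ of a set $X\subset\mathbb R^D$, not necessarily distinct, form an *$\varepsilon$-net* if every point of $X$ is within distance $\varepsilon$ of one of them.

Submanifolds are smooth, connected, of dimension $d\ge1$ and without boundary (but see Remark 2). We write $V_{\mathcal M}$ for the volume and $\operatorname{diam}(\mathcal M)$ for the geodesic diameter, which is at least the Euclidean diameter. The *reach* $\tau$ is the supremum of the radii within which the nearest point of $\mathcal M$ is unique, and $1/\tau$ is the condition number. The second fundamental form has norm at most $1/\tau$ [8, Proposition 6.1]. That is, every geodesic $\gamma$, viewed as a curve in $\mathbb R^D$, satisfies

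$$\|\gamma''\|\le\|\gamma'\|^2/\tau. \tag{1}$$

**Definition 1** (Hölder ball). *For $\beta\in(0,1]$ and $M>0$, the set $\mathcal H(\beta,X,M)$ consists of the functions $f:X\to\mathbb R$ with $|f|\le M$ and $|f(\mathbf x)-f(\mathbf x')|\le M\|\mathbf x-\mathbf x'\|^\beta$ for all $\mathbf x,\mathbf x'\in X$.*

For $\beta=1$ this is the Lipschitz condition, as used in [1, Eq. (13)]. The next two definitions restate [1, Definitions 2–8].

**Definition 2** (Transformer block). *A block acts on tokens $\mathbf h^1,\dots,\mathbf h^l\in\mathbb R^{d_{\rm embd}}$. It first updates them simultaneously by single-head attention,*

$$\mathbf h^i\ \longmapsto\ \mathbf h^i+\sum_{j=1}^l\varrho\big(\langle K\mathbf h^j,Q\mathbf h^i\rangle\big)\,V\mathbf h^j, \tag{2}$$

*where $Q,K,V$ are square matrices. It then applies $\mathbf h\mapsto\mathbf h+FFN(\mathbf h)$ to each token. Here $FFN$ is a ReLU network, whose depth is its number of affine layers.*

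**Definition 3** (Transformer network class). *A transformer sends $\mathbf x\in\mathbb R^D$ to the $l$ columns of*

$$\mathbf e_1(U\mathbf x)^\top[\,I_m\,|\cdots|\,I_m\,]+P,$$

*where $m$ divides $l$, $U\in\mathbb R^{m\times D}$ and $P\in\mathbb R^{d_{\rm embd}\times l}$. It applies a sequence of blocks to these tokens and outputs the sum of their first coordinates. The class $\mathcal T(L_T,l,d_{\rm embd},L_{FFN},W_{FFN})$ consists of those with at most $L_T$ blocks, whose feed-forward networks have depth at most $L_{FFN}$ and width at most $W_{FFN}$.*

With $m=l$, the first coordinates of the initial tokens are arbitrary affine functions of $\mathbf x$, and the other coordinates are arbitrary constants.

## 3. Results

**Theorem 1.** *Let $\mathcal M\subset\mathbb R^D$ be a compact $d$-dimensional submanifold of reach $\tau$ with $V_{\mathcal M}/\tau^d\ge\big(21/(2\sqrt d)\big)^d$, and let $f\in\mathcal H(\beta,\mathcal M,M)$. Set*

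$$d_e=\Big\lceil 828\Big(24d+2d\log\tfrac{9\sqrt d}{\tau}+\log(2V_{\mathcal M}^2)\Big)\Big\rceil .$$

*For every $N\in\mathbb N$ there is a network*

$$T\in\mathcal T(2,\,d_eN,\,5,\,2,\,1)\subset\mathcal T\big((d_e+1)N+1,\,d_eN,\,5,\,3,\,5\big) \tag{3}$$

*such that*

$$\max_{\mathbf x\in\mathcal M}|T(\mathbf x)-f(\mathbf x)|\le M\,\big(8\operatorname{diam}(\mathcal M)\big)^\beta N^{-\beta/d_e}. \tag{4}$$

*In particular, if $\beta=1$ or $\operatorname{diam}(\mathcal M)\ge2^{-d_e}$, then*

$$\max_{\mathbf x\in\mathcal M}|T(\mathbf x)-f(\mathbf x)|\le3\big(2^{d_e+3}d^\beta M\operatorname{diam}(\mathcal M)\big)N^{-\beta/d_e}. \tag{5}$$

**Remark 1** (The exponent of the diameter). In [1], inequality (5) is stated for the larger class in (3) with no condition on the diameter. Example 1 shows that it then fails for $\beta<1$ and sufficiently small manifolds. The estimate actually derived in [1, Eq. (21)] contains $\operatorname{diam}(\mathcal M)^\beta$, and the exponent is lost in the last line of that proof. Inequality (4) improves that estimate for every $\beta$ and every diameter.

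**Remark 2** (The position of the manifold). We do not need the assumption $\mathbf 0\in\mathcal M\subset[0,1]^D$ of [1]. Taken literally, it requires a boundary, since no smooth curve in the cube passes through a vertex with nonzero velocity. Among manifolds with smooth boundary, it admits only arcs ending at $\mathbf 0$. Theorem 1 holds for arcs as well: $N$ equally spaced points form a $(\operatorname{diam}(\mathcal M)/N)$-net, to which Lemma 1 applies.

**Remark 3** (Rate and size). Lemmas 1 and 2, with $r=\sqrt d\,(V_{\mathcal M}/l)^{1/d}$, also give the error bound

$$M(4\sqrt d)^\beta\,(V_{\mathcal M}/l)^{\beta/d}$$

for any number of tokens $l\ge V_{\mathcal M}(\sqrt d/\tau)^d$. Thus the rate holds with $d$ in place of $d_e$. As in [1], only the matrix $U$ has a size depending on $D$. We take $m=l$, whereas the construction in [1] takes $m=d_e$, so our $U$ has more rows. Neither the theorem nor the network class of [1] restricts this choice.

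**Example 1** (Why the correction is necessary). Fix $\beta<1$, $M$ and $N$. Let $\Gamma\subset[0,1]^2$ be a smooth curve that contains a straight segment and has length at least $21/2$ times its reach. It may be closed, or an arc ending at $\mathbf 0$. The dilates $\sigma\Gamma$, $0<\sigma\le1$, have the same ratio of length to reach. Hence they share the same $d_e$ and the same classes (3).

Along any line, a network in the larger class is piecewise polynomial. Its degree and number of pieces are bounded independently of the weights, because sums, products and $\varrho$ preserve the existence of such bounds. So it changes sign fewer than $k$ times, for some fixed $k$.

Choose a smooth $f\in\mathcal H(\beta,\mathbb R^2,M)$ that alternates between values $c>0$ and $-c$ at $k+1$ successive points of the segment. Then $\sigma^\beta f(\cdot/\sigma)$ belongs to $\mathcal H(\beta,\sigma\Gamma,M)$, and every network approximates it with error at least $c\sigma^\beta$. The right side of (5) is a constant times $\sigma$, so (5) fails for small $\sigma$.

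The same curve shows that, for $\beta=1$, bounds on partial derivatives cannot replace the Lipschitz condition. Consider $f(\mathbf u_1+\dots+\mathbf u_n)$ on $\{(\mathbf u,\dots,\mathbf u)/n:\mathbf u\in\Gamma\}\subset[0,1]^{2n}$. Its partial derivatives obey the same bounds as those of $f$, and the error stays at least $c$, while the diameter tends to zero as $n\to\infty$.

### 3.1. Proof of Theorem 1

The first lemma builds a transformer from a net. The second supplies the net.

**Lemma 1.** *Let $\varepsilon>0$, let $\mathbf z_1,\dots,\mathbf z_l$ be an $\varepsilon$-net of $X\subset\mathbb R^D$, and let $f\in\mathcal H(\beta,X,M)$. Then some $T\in\mathcal T(2,l,5,2,1)$ satisfies $|T-f|\le M(2\varepsilon)^\beta$ on $X$.*

**Proof.** Number the points so that the values $y_i=f(\mathbf z_i)$ are nondecreasing. Put $y_{l+1}=y_l$ and $\lambda=(y_l-y_1)/\varepsilon^2$. With $i$ and $j$ running from $1$ to $l$, define

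$$
\begin{aligned}
g_i(\mathbf x)&=y_i+\lambda\sum_j\varrho\big(\|\mathbf x-\mathbf z_i\|^2-\|\mathbf x-\mathbf z_j\|^2\big),\\
s_i(\mathbf x)&=y_{i+1}-y_i-\sum_j\varrho\big(y_{i+1}-g_j(\mathbf x)\big),\\
T(\mathbf x)&=y_1+\sum_i\varrho\big(s_i(\mathbf x)\big).
\end{aligned}
$$

**Step 1: Bound the error.** Fix $\mathbf x\in X$. Let $\mathbf z_q$ be a net point nearest to $\mathbf x$, and let $p$ be the least index with $\|\mathbf x-\mathbf z_p\|\le2\varepsilon$. Then

$$g_q=y_q\qquad\text{and}\qquad g_j\ge y_p\quad\text{for all }j.$$

Indeed, for $j\ge p$ we have $g_j\ge y_j\ge y_p$. For $j<p$, comparing $\mathbf z_j$ with $\mathbf z_q$ gives $g_j\ge y_1+\lambda(4\varepsilon^2-\varepsilon^2)\ge y_l$.

Each term $\varrho(s_i)$ lies between $0$ and $y_{i+1}-y_i$. Moreover:

- If $i<p$, it equals $y_{i+1}-y_i$, because $y_{i+1}\le y_p\le g_j$ for all $j$.
- If $i\ge q$, it equals $0$, because $s_i\le y_{i+1}-y_i-(y_{i+1}-g_q)=y_q-y_i\le0$.

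Summing over $i$ gives $y_p\le T(\mathbf x)\le y_q$. Both $y_p$ and $y_q$ are within $M(2\varepsilon)^\beta$ of $f(\mathbf x)$, and hence so is $T(\mathbf x)$.

**Step 2: Realize $T$ as a transformer.** The functions

$$a_i(\mathbf x)=\frac{y_1}{l}+\|\mathbf x-\mathbf z_i\|^2-\frac1l\sum_j\|\mathbf x-\mathbf z_j\|^2$$

sum to $y_1$. They are affine, since $\|\mathbf x\|^2$ cancels. Taking $m=l$, we may therefore start from the tokens

$$\mathbf h^i=\big(a_i(\mathbf x),\ 1,\ y_i,\ y_{i+1},\ y_{i+1}-y_i\big)^\top .$$

Define two blocks by their action on $\mathbf h=(h_1,\dots,h_5)^\top$:

| | $Q\mathbf h$ | $K\mathbf h$ | $V\mathbf h$ | $FFN(\mathbf h)$ |
|---|---|---|---|---|
| Block 1 | $h_1\mathbf e_1+h_2\mathbf e_2$ | $h_2\mathbf e_1-h_1\mathbf e_2$ | $\lambda h_2\mathbf e_3$ | $\mathbf 0$ |
| Block 2 | $h_4\mathbf e_1+h_2\mathbf e_2$ | $h_2\mathbf e_1-h_3\mathbf e_2$ | $-h_2\mathbf e_5$ | $\varrho(h_5)\mathbf e_1$ |

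In Block 1 the score $\langle K\mathbf h^j,Q\mathbf h^i\rangle$ is $a_i-a_j=\|\mathbf x-\mathbf z_i\|^2-\|\mathbf x-\mathbf z_j\|^2$. By (2), the third coordinate of token $i$ becomes $g_i$.

In Block 2 the score is then $y_{i+1}-g_j$, so the fifth coordinate becomes $s_i$. The feed-forward network adds $\varrho(s_i)$ to the first coordinate. The output is $\sum_i\big(a_i+\varrho(s_i)\big)=T(\mathbf x)$. □

**Lemma 2.** *Let $\mathcal M\subset\mathbb R^D$ be a compact $d$-dimensional submanifold of reach $\tau$, and let $0<r\le\tau$. Then $\mathcal M$ has a $2r$-net of at most $V_{\mathcal M}(\sqrt d/r)^d$ points. Moreover, $\tau\le\operatorname{diam}(\mathcal M)$.*

**Proof.** Fix $\mathbf z\in\mathcal M$. Let $\pi$ be the orthogonal projection onto the tangent space at $\mathbf z$, and let $\mathbb B_r$ be the closed ball of radius $r$ about the origin of that space. By (1) and Taylor's formula,

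$$\|\exp_{\mathbf z}\mathbf v-\mathbf z-\mathbf v\|\le\frac{\|\mathbf v\|^2}{2\tau}\le\frac r2\qquad(\mathbf v\in\mathbb B_r).$$

So $F(\mathbf v)=\pi(\exp_{\mathbf z}\mathbf v-\mathbf z)$ moves each point of $\mathbb B_r$ by at most $r/2$. For $\mathbf w\in\mathbb B_{r/2}$, the continuous map $\mathbf v\mapsto\mathbf w+\mathbf v-F(\mathbf v)$ thus sends $\mathbb B_r$ into itself. By Brouwer's theorem it has a fixed point, at which $F(\mathbf v)=\mathbf w$.

The set $\mathcal M_{\mathbf z}=\{\mathbf x\in\mathcal M:\|\mathbf x-\mathbf z\|\le r\}$ contains $\exp_{\mathbf z}(\mathbb B_r)$. Its image under the 1-Lipschitz map $\mathbf x\mapsto\pi(\mathbf x-\mathbf z)$ therefore contains $\mathbb B_{r/2}$, and with it a cube of side $r/\sqrt d$. Hence $\mathcal M_{\mathbf z}$ has diameter at least $r$ and volume at least $(r/\sqrt d)^d$. Taking $r=\tau$ gives $\tau\le\operatorname{diam}(\mathcal M)$.

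Points at mutual distances greater than $2r$ have disjoint sets $\mathcal M_{\mathbf z}$, so there are at most $V_{\mathcal M}(\sqrt d/r)^d$ of them. A maximal family of such points is a $2r$-net. □

**Proof of Theorem 1.** Write $\delta=\operatorname{diam}(\mathcal M)$ and $A=V_{\mathcal M}(\sqrt d/\tau)^d$. The volume hypothesis gives $A\ge1$, and the definition of $d_e$ gives $d_e\ge828(24d+2\log A)$. In particular, $d\le d_e$ and $A\le2^{d_e}$.

Put $t=2N^{-1/d_e}$. We claim that $\mathcal M$ has a $2t\delta$-net of at most $N$ points. If $t\ge1$, one point suffices. If $t<1$, Lemma 2 with $r=t\tau\le t\delta$ gives such a net of size at most

$$At^{-d}\le2^{d_e}t^{-d_e}=N.$$

Repeat points until there are $d_eN$ of them. Lemma 1 then yields a network as in (3) with error at most $M(4t\delta)^\beta$, which is (4).

Finally, if $\beta=1$ or $\delta\ge2^{-d_e}$, then $\delta^{\beta-1}\le2^{d_e}$. Hence $(8\delta)^\beta\le2^{d_e+3}\delta$, and (5) follows. □

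## 4. Conclusions

Dimension-independent approximation by ReLU transformers follows from a count of net points and one explicit formula. The manifold enters only through the count, so Lemma 1 applies equally to any set with known covering numbers. Like the theorem of [1], the result places no bound on the weights and concerns only $\beta\le1$. Faster rates for smoother targets would require more than placing the output between two sample values.

## References

1. Shi, J.; Labate, D. Dimension-independent approximations on low-dimensional manifolds using transformers. Manuscript submitted to *Mathematics*, **2026**.
2. Labate, D.; Shi, J. Low dimensional approximation and generalization of multivariate functions on smooth manifolds using deep ReLU neural networks. *Neural Networks* **2024**, *174*, 106223.
3. Eftekhari, A.; Wakin, M.B. New analysis of manifold embeddings and signal recovery from compressive measurements. *Applied and Computational Harmonic Analysis* **2015**, *39*, 67–109.
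4. Havrilla, A.; Liao, W. Understanding scaling laws with statistical and approximation theory for transformer neural networks on intrinsically low-dimensional data. *Advances in Neural Information Processing Systems* **2024**, *37*, 42162–42210.
5. Shi, Z.; Liao, W. Learning theory of transformers: Local-to-global approximation via softmax partition of unity. *arXiv:2605.08811* **2026**.
6. Wu, K.; Xiu, D. An explicit neural network construction for piecewise constant function approximation. *arXiv:1808.07390* **2018**.
7. Safran, I.; Reichman, D.; Valiant, P. How many neurons does it take to approximate the maximum? In Proceedings of the ACM–SIAM Symposium on Discrete Algorithms, **2024**.
8. Niyogi, P.; Smale, S.; Weinberger, S. Finding the homology of submanifolds with high confidence from random samples. *Discrete & Computational Geometry* **2008**, *39*, 419–441.
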